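\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks
\title{Hiding solutions in model RB: Order $d^k$ random solutions\\ can be hidden at almost no cost in hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many solutions can be hidden in model RB without making it easier to solve. Let the constraints have length $k$, let the domain size be $d=n^\alpha$ with $\alpha>1/k$, and let the density be below the satisfiability threshold. We give a polynomial-time reduction from unforced instances to instances with $\lambda d^k$ independent uniformly random hidden solutions, for every $\lambda$ below an explicit constant $\lambda_c>0$. The unforced instance has tightness lower by $1/\ln n$ and, when $k=2$, a domain larger by a constant factor. The order $d^k$ is optimal, because the constraints have no room for more. The reduction works although the forced and unforced distributions can be told apart in polynomial time. For $k\ge3$ it only deletes a vanishing fraction of the permitted tuples, and no procedure of that kind can go beyond $2\lambda_c$.
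\end{abstract}

\section{Introduction}

Random constraint satisfaction problems (CSPs) near their satisfiability threshold are a standard source of hard instances. To test an incomplete solver one needs instances that are known to be satisfiable, and for cryptography the generator must know a solution. Planting meets both needs, but it may also make the instance easier. This happens for naive planting in random $k$-SAT, and several schemes have been designed to compensate \cite{barthel,ajm,jms}. The usual way to prove that planting is harmless is to show that the planted distribution is close to the unplanted one. Juels and Peinado \cite{jp} did this for a constant number of cliques in a random graph, and the same comparison underlies quiet planting in CSPs \cite{aco,kz}.

Planting many solutions is less well understood. Zhao et al.\ \cite{zhao} give a generator of SAT instances with several predefined solutions. Ahmadi et al.\ \cite{ahmadi} plant solutions of arbitrary geometry in $k$-SAT, in a number that depends on the clause length, and prove statistical query lower bounds. Mosievskiy and Reyzin \cite{mr} prove sum-of-squares and statistical query lower bounds for several structures planted in a random graph. These lower bounds concern restricted classes of algorithms.

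Model RB is a random CSP with growing domains. It has an exactly known threshold \cite{xl00} and exponential resolution lower bounds \cite{xl06}, and its forced instances are widely used as benchmarks \cite{xbhl}. Xu and Li \cite{xl00,xl06} showed that one hidden solution leaves the expected number of solutions asymptotically unchanged. Zhou \cite{zhou} treated two hidden solutions by a third moment computation and argued that hardness is preserved. That paper closes by asking for the maximum number of solutions that can be hidden without changing the characteristics of the ensemble, hardness among them.

In this paper we answer the hardness part of this question up to a constant factor, for independent uniformly random hidden solutions and under the usual assumption $\alpha>1/k$. A constraint has $d^k$ tuples and must forbid a fraction $p$ of them, so at most about $\ln(1/p)\,d^k$ random solutions fit into an instance. We show that throughout the satisfiable phase a constant fraction of this maximum can be hidden. Any algorithm that finds a solution of such an instance also solves unforced instances, with polynomial overhead. The unforced instances have tightness lower by $1/\ln n$ and, if $k=2$, a domain larger by a constant factor. In this regime the hidden solutions supply a constant fraction of all permitted tuples, and a simple test detects their presence. So the result cannot follow from closeness of the two distributions.

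The difficulty is that the reduction must not know the hidden solutions. If it planted them itself, the solver could return one of them, which would say nothing about the input. We therefore plant something else. We split the hidden assignments into small groups, and in each constraint we permute the values of one variable among the members of a group. The result is a labelling of a lift of the constraint hypergraph, and it no longer supplies any solution. We prove two facts about it. First, planting these labellings is statistically indistinguishable from planting the true assignments. Second, such labellings can be found efficiently inside an unforced instance, one constraint at a time, and with the right distribution.

Several tools come from elsewhere. Random lifts were studied by Amit and Linial \cite{al}, and Kunisky and Yu \cite{ky} use them as a form of quiet planting. The first fact is proved by a truncated second moment argument in the orthogonal basis familiar from the low-degree method \cite{kwb}. The second uses the soft local time coupling of Popov and Teixeira \cite{pt}, and is similar in spirit to the sandwiching of random regular graphs by Kim and Vu \cite{kv}. Bresler, Guo and Polyanskiy \cite{bgp} give reductions between Erd\H{o}s--R\'enyi graphs and graphs with many planted triangles. There the planted objects are noise, whereas here each of them is a valid answer to the search problem.

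Section \ref{sec:results} defines the models and states the results. Section \ref{sec:main} constructs the reduction, and Section \ref{sec:rest} proves the other theorems. We end with an application to independent sets and some open questions.

\section{Model RB and main results}\label{sec:results}

\subsection{Model RB}

Fix constants $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$. Let $d=n^\alpha$, $m=rn\ln n$, $D=d^k$ and $q=(1-p)D$, each rounded to the nearest integer. An \emph{unforced} instance consists of the following.
\begin{itemize}
\item A set $V$ of $n$ variables, each with domain $[d]=\{1,\dots,d\}$.
\item Independent constraints $(X_e,R_e)$, $e\in[m]$. The \emph{scope} $X_e$ is a uniformly random sequence of $k$ distinct variables. The \emph{relation} $R_e$ is a uniformly random set of $q$ permitted tuples in $[d]^k$.
\end{itemize}
An assignment $\sigma\in[d]^V$ is a solution if $\sigma(X_e)\in R_e$ for all $e$. We call this distribution $\RB(d,p)$. When we change $d$ or $p$ in this notation, $n$, $k$ and $m$ stay the same. The threshold of Xu and Li \cite{xl00} is $r_c=-\alpha/\ln(1-p)$. Throughout the paper we assume
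\begin{equation}\label{eq:standing}
\alpha>1/k,\qquad r<r_c .
\end{equation}
The further condition $k\ge1/(1-p)$ of \cite{xl00,zhou} is not needed.

The \emph{completion} of a set $S\subseteq[d]^k$ is a uniformly random superset of size $q$. If $|S|>q$, we let it be a uniformly random subset of size $q$. A \emph{forced} instance with $L$ hidden solutions is generated as follows.
\begin{itemize}
\item Choose independent uniform assignments $\sigma^1,\dots,\sigma^L$, and choose the scopes as above.
\item Independently for each $e$, let $R_e$ be the completion of $P_e=\{\sigma^1(X_e),\dots,\sigma^L(X_e)\}$.
\end{itemize}
We call the distribution of the instance $\RB_L(d,p)$. For $L=1$ this is the generator of \cite{xbhl}.

An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Distances between distributions are in total variation.

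If $L/D\to\lambda$, then by the bounded differences inequality all $|P_e|$ equal $(1-\ee^{-\lambda}+o(1))D$, except with negligible probability. So for $\lambda<\ln(1/p)$ all the $\sigma^i$ are solutions. For $\lambda>\ln(1/p)$ no relation of size $q$ can contain $P_e$. Hence $\ln(1/p)\,d^k$ is an absolute limit on the number of hidden solutions.

\subsection{Main results}

For $0\le\lambda<\ln(1/p)$ let
\[
\gamma(\lambda)=-\ee^{-\lambda}\ln(1-p\ee^{\lambda})=\sum_{j\ge1}\frac{p^j\ee^{(j-1)\lambda}}{j}.
\]
This function is increasing and convex, and it tends to infinity at $\ln(1/p)$. The condition $r<r_c$ says that $r\gamma(0)<\alpha$. So there is a unique $\lambda_c\in(0,\ln(1/p))$ with
\[
r\gamma(\lambda_c)=\alpha .
\]
Put $p^-=p-1/\ln n$. Put $d^+=d$ if $k\ge3$, and $d^+=\lceil 2d/(1-p)\rceil$ if $k=2$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, and let $L=L(n)$ satisfy $\limsup L/d^k<\lambda_c$. There is a randomized polynomial-time algorithm that takes $I\sim\RB(d^+,p^-)$ and outputs an instance $J$ and maps $\iota_v:[d]\to[d^+]$, $v\in V$, with the following properties.
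\begin{enumerate}
\item[(i)] The distribution of $J$ is at distance $o(1)$ from $\RB_L(d,p)$.
\item[(ii)] W.h.p., for every solution $\sigma$ of $J$, the assignment $(\iota_v(\sigma_v))_{v\in V}$ is a solution of $I$.
\end{enumerate}
If $k\ge3$, the maps $\iota_v$ are the identity, and w.h.p.\ $J$ is obtained from $I$ by deleting $O(d^k/\ln n)$ permitted tuples from each constraint.
\end{theorem}

This gives the hardness statement. The solver may return any solution, hidden or not.

\begin{theorem}\label{thm:hard}
Under the assumptions of Theorem \ref{thm:main}, suppose that an algorithm running in time $T$ finds a solution of $\RB_L(d,p)$ with probability $P$. Then an algorithm running in time $T+n^{O(1)}$ finds a solution of $\RB(d^+,p^-)$ with probability at least $P-o(1)$. The same holds for $\RB(n^{\alpha'},p')$ with any constants $p'<p$ and $\alpha'>\alpha$, and $\alpha'=\alpha$ is allowed if $k\ge3$.
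\end{theorem}

For example, if $p=1/4$ and $r=0.75\,r_c$, then $\lambda_c\approx0.88$. Up to about $78\%$ of the permitted tuples may then come from hidden solutions. In general $y=p\ee^{\lambda_c}$ solves
\[
\frac{-\ln(1-y)}{y}=\frac{r_c}{r}\cdot\frac{-\ln(1-p)}{p}.
\]
Keep $r/r_c$ fixed. As $p\to0$, $y$ tends to a positive constant. As $p\to1$, we have $1-y\le(1-p)^{r_c/r}$. In both limits $\lambda_c/\ln(1/p)\to1$, so Theorem \ref{thm:hard} then reaches the absolute limit asymptotically.

The next result shows that hardness is preserved in a range where the distribution is not.

\begin{theorem}\label{thm:test}
If $L/d^k\to\lambda\in(0,\ln(1/p))$, then a polynomial-time test distinguishes $\RB_L(d,p)$ from $\RB(d,p)$ with error probability $o(1)$.
\end{theorem}

Finally, among procedures that alter a vanishing fraction of the tuples, efficient or not, the constant $\lambda_c$ is optimal within a factor of $2$.

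\begin{theorem}\label{thm:limit}
Let $L/d^k\to\lambda<\ln(1/p)$ with $r\int_0^\lambda\gamma(t)\,dt>\alpha\lambda$. This inequality holds whenever $2\lambda_c<\lambda<\ln(1/p)$. Then there is $c>0$ such that, if $p'\to p$ and $n$ is large, every coupling of $I\sim\RB(d,p')$ and $J\sim\RB_L(d,p)$ satisfies
\[
\E\sum_{e}|R_e(I)\,\triangle\,R_e(J)|\ge c\,md^k .
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The algorithm will not depend on the limit of $L/D$. So we may pass to a subsequence and assume that $L/D\to\lambda\in[0,\lambda_c)$. Put
\[
w_0=\lceil\ln\ln n\rceil,\qquad \ell=\lceil\ln^{15}n\rceil,\qquad \eta=\ln^{-2}n,\qquad \rho=1-(p+\eta)\ee^{L/D}.
\]
Then $\ln(1/\rho)\to b:=-\ln(1-p\ee^\lambda)>0$, and $r\ee^{-\lambda}b=r\gamma(\lambda)<\alpha$. Hence we can fix constants $a,\varepsilon,\delta>0$ with
\begin{equation}\label{eq:constants}
(r+\varepsilon)\ee^{-\lambda}<a,\qquad (r+1)\varepsilon<a,\qquad ab+\delta<\alpha,\qquad k(\alpha-\delta)>1 .
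\end{equation}

We begin with two preparatory propositions. For $W\subseteq V$ let $m(W)$ be the number of scopes contained in $W$.

\begin{proposition}\label{prop:scopes}
W.h.p.\ the scopes have the following properties.
\begin{enumerate}
\item[(H1)] Each variable lies in at most $\ln^2n$ scopes.
\item[(H2)] $m(W)\le(r|W|/n+\varepsilon)|W|\ln n$ for all $W\subseteq V$.
\item[(H3)] Any $t\le3w_0$ constraints together involve at least $(k-1)t$ variables.
\end{enumerate}
\end{proposition}

\begin{proof}
Degrees are binomial with mean $O(\ln n)$, which gives (H1).

If $|W|=w$, then $m(W)$ is binomial with mean at most $r(w/n)w\ln n$. Let $\beta=\min\{1/\ee,(\varepsilon/\ee r)^2\}$. For $w>\beta n$, Hoeffding's inequality bounds the failure probability in (H2) by $\ee^{-\Omega(n\ln n)}$, and there are at most $2^n$ sets. For $w\le\beta n$ the failure probability is at most
\[
\Big(\frac{\ee rw}{\varepsilon n}\Big)^{\varepsilon w\ln n}\le\Big(\frac wn\Big)^{\varepsilon w\ln n/2},
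\]
and there are at most $(n/w)^{2w}$ sets. A union bound gives (H2).

The expected number of $t$-sets of constraints that violate (H3) is at most
\[
m^tn^{(k-1)t-1}(kt/n)^{kt}=n^{-1}\big(O((kt)^k\ln n)\big)^t=n^{-1+o(1)},
\]
uniformly in $t\le3w_0$.
\end{proof}

From now on we fix scopes satisfying (H1)--(H3). All estimates are uniform over such scopes. If a step of the algorithm cannot be carried out, it outputs an arbitrary instance.

The \emph{incidence graph} joins each constraint to its variables. A cycle in this graph is \emph{short} if it contains at most $w_0$ constraints. Short cycles can be found by breadth-first search. A connected set of $t\le3w_0$ constraints, taken with all its variables, has $kt$ edges and, by (H3), at least $kt$ nodes. Therefore
\begin{equation}\label{eq:unicyclic}
\text{a connected subgraph with at most $3w_0$ constraints has at most one cycle.}
\end{equation}
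In particular, short cycles are pairwise disjoint.

Call a constraint \emph{exceptional} if $k=2$ and it lies on a short cycle. Every other constraint $e$ has a variable $v(e)\in X_e$ such that the edge $\{e,v(e)\}$ lies on no short cycle. Fix such a variable and call it the \emph{pivot} of $e$. Two distinct non-exceptional constraints never have the same set of variables. For $k\ge3$ this follows from (H3), and for $k=2$ they would form a short cycle.

A \emph{group} of size $s$ is an array $x=(x_{v,i})_{v\in V,\,i\in[s]}$ of independent uniform \emph{labels} in $[d]$, that is, $s$ random assignments. A \emph{twist} is a family $\pi=(\pi_e)_{e\in[m]}$ of permutations of $[s]$, with $\pi_e=\id$ for exceptional $e$. It defines a hypergraph on $V\times[s]$, the \emph{lift}, with edges
\[
[e,i]=\{(u,i):u\in X_e,\ u\ne v(e)\}\cup\{(v(e),\pi_e(i))\},\qquad e\in[m],\ i\in[s].
\]
For exceptional $e$ we put $[e,i]=X_e\times\{i\}$. The $s$ edges over one constraint are disjoint. Reading the labels on $[e,i]$ in the order of $X_e$ gives a tuple $x[e,i]\in[d]^k$. We say that $[e,i]$ \emph{carries} the element $(e,x[e,i])$ of $\Omega=[m]\times[d]^k$. Let $\Pi(x,\pi)\subseteq\Omega$ be the set of all carried elements. Thus $\Pi(x,\id)$ consists of the tuples used by the $s$ assignments.

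For $W\subseteq V\times[s]$, let $\tilde m(W)$ be the number of edges of the lift inside $W$.

\begin{proposition}\label{prop:lift}
For every twist $\pi$ the following hold.
\begin{enumerate}
\item[(a)] $\tilde m(W)\le(r\min\{1,|W|/n\}+\varepsilon)|W|\ln n$ for all $W$, and $\tilde m(W)\le|W|$ if $|W|\le w_0$.
\item[(b)] If $S\subseteq\Omega$ and $|S|\le w_0$, then $\Prob[S\subseteq\Pi(x,\pi)]=\Prob[S\subseteq\Pi(x,\id)]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $w_v$ be the number of $i$ with $(v,i)\in W$, and let $W_j=\{v:w_v\ge j\}$. Then $\sum_{j\ge1}|W_j|=|W|$ and
\[
\tilde m(W)\le\sum_e\min_{v\in X_e}w_v=\sum_{j\ge1}m(W_j).
\]
The first bound follows from (H2). The second follows because (H3) gives $m(W_j)\le|W_j|$ when $|W_j|\le w_0$.

(b) Let $F$ be the set of constraints that occur in $S$. Every cycle in the incidence graph of $F$ is short, so each edge $\{e,v(e)\}$ is a bridge of that graph. Contracting all other edges leaves a forest. Working along this forest, we can choose permutations $\theta_v$ ($v\in V$) and $\theta_e$ ($e\in F$) of $[s]$ such that $\theta_e=\theta_u$ for each non-pivot $u\in X_e$, and $\theta_e=\theta_{v(e)}\circ\pi_e$ if $e$ has a pivot.

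Define $x'$ by $x'_{v,\theta_v(i)}=x_{v,i}$. It has the same distribution as $x$. For $e\in F$, the tuple on $[e,i]$ under $(x,\pi)$ equals the tuple on $[e,\theta_e(i)]$ under $(x',\id)$. So $\Pi(x,\pi)$ and $\Pi(x',\id)$ agree on $F\times[d]^k$.
\end{proof}

If $L\ge\ell$, split the $L$ assignments into $g=\lfloor L/\ell\rfloor$ independent groups $x^1,\dots,x^g$ with sizes in $[\ell,2\ell]$. Let the \emph{noise} $Z$ contain each element of $\Omega$ independently with probability $\rho$. For twists $\boldsymbol\pi=(\pi^1,\dots,\pi^g)$ put
\[
Y(\boldsymbol\pi)=Z\cup\bigcup_{j=1}^g\Pi(x^j,\pi^j).
\]
If $L<\ell$, put $g=0$, so that $Y(\boldsymbol\pi)=Z$. In both cases let $Y^*$ be the union of $Z$ and the tuples used by all $L$ assignments. For $L\ge\ell$ we have $Y^*=Y(\id,\dots,\id)$. For $Y\subseteq\Omega$ write $Y_e=\{z:(e,z)\in Y\}$.

Whatever the twists are, the $L$ tuples planted in one constraint are independent and uniform. Their union with $Z_e$ has expected size $(1-p-\eta)D+O(1)$. By the bounded differences inequality, except with negligible probability,
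\begin{equation}\label{eq:size}
q-2\eta D\le|Y_e|\le q\qquad\text{for all }e.
\end{equation}
This holds both for $Y=Y^*$ and for $Y=Y(\boldsymbol\pi)$. (If $g=0$, the sizes in these two cases differ by at most $\ell$.)

Given $P_e$ and $|Y^*_e|\le q$, the completion of $Y_e^*$ is by symmetry a uniform $q$-element superset of $P_e$. Hence
\begin{equation}\label{eq:forced}
\text{completing all the sets $Y^*_e$ gives $\RB_L(d,p)$, up to negligible distance.}
\end{equation}

The reduction rests on two lemmas.

\begin{lemma}[Twists are invisible]\label{lem:twist}
The distance between the distributions of $Y(\boldsymbol\pi)$ and $Y^*$ is $o(1)$, uniformly over all fixed twists $\boldsymbol\pi$.
\end{lemma}

\begin{lemma}[Twists can be found]\label{lem:embed}
Let $e$ be non-exceptional and let $q+D/(2\ln n)\le q'\le D$. Let $R$ be a uniformly random $q'$-element subset of $[d]^k$, independent of the labels. There is a randomized polynomial-time procedure that takes $R$ and the labels, and outputs permutations $\pi_e^1,\dots,\pi_e^g$ and sets $Z_e$ and $R'$, such that, up to negligible error:
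\begin{enumerate}
\item[(a)] Given the labels, the $\pi^j_e$ are independent and uniform, $Z_e$ is independent noise of density $\rho$, and $R'$ is distributed as the completion of $Y_e(\boldsymbol\pi)$.
\item[(b)] $R'\subseteq R$.
\end{enumerate}
\end{lemma}

We first deduce Theorem \ref{thm:main}, and then prove the lemmas.

\subsection{The case $k\ge3$}\label{sec:k3}

There are no exceptional constraints. Draw the labels $x^1,\dots,x^g$. For each constraint $e$, apply Lemma \ref{lem:embed} to $R=R_e(I)$ with fresh randomness, and set $R_e(J)=R'$. The scopes of $J$ are those of $I$.

Given the labels, different constraints are treated independently. By part (a), the twists, the labels and the noise are therefore mutually independent, and $J$ is obtained by completing $Y(\boldsymbol\pi)$. Averaging Lemma \ref{lem:twist} over $\boldsymbol\pi$ and using \eqref{eq:forced} gives (i).

By part (b), w.h.p.\ $R_e(J)\subseteq R_e(I)$ for all $e$. This gives (ii) and the last assertion of the theorem.

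\subsection{The case $k=2$}

We use the larger domain to satisfy the exceptional constraints in advance. Let $B$ be the set of variables on short cycles. By \eqref{eq:unicyclic}, every constraint with both variables in $B$ is exceptional, and every variable outside $B$ is joined to $B$ by at most one constraint.

First choose values $y_v\in[d^+]$, $v\in B$, that satisfy the exceptional constraints of $I$. On a short cycle with variables $v_1,\dots,v_t$, let $y_{v_1}=1$. For $1<i<t$ choose $y_{v_i}$ compatible with $y_{v_{i-1}}$. Choose $y_{v_t}$ compatible with both $y_{v_{t-1}}$ and $y_{v_1}$. Each step inspects one row of each of one or two relations that have not been inspected before, so it fails with probability $\ee^{-\Omega(d)}$. For $v\in B$ let $\iota_v$ be the constant map $y_v$.

Next let $u\notin B$. If a constraint joins $u$ to some $v\in B$, the number of values of $u$ compatible with $y_v$ is hypergeometric with mean at least $2d$. Except with probability $\ee^{-\Omega(d)}$, we can choose an injection $\iota_u:[d]\to[d^+]$ whose image consists of such values. If there is no such constraint, let $\iota_u$ be the inclusion. Now $(\iota_v(\sigma_v))_v$ satisfies every constraint of $I$ that meets $B$, for every $\sigma\in[d]^V$.

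The maps $\iota_v$ depend only on constraints that meet $B$. For a constraint $e$ disjoint from $B$, pull $R_e(I)$ back to $[d]^2$ along these maps. The resulting set is uniform given its size, and its size is hypergeometric with mean $(1-p^-)D+O(1)$. Except with negligible probability, the size is at least $q'=q+\lceil D/(2\ln n)\rceil$. Let $R_e^\circ$ be a random $q'$-element subset of it. For constraints that meet $B$, let $R_e^\circ$ be a fresh uniform $q'$-element set. Up to negligible error, the $R_e^\circ$ are independent and uniform.

Draw the labels. For non-exceptional $e$, obtain $R_e(J)$ by applying Lemma \ref{lem:embed} to $R^\circ_e$. For exceptional $e$, set $\pi_e^j=\id$, draw fresh noise $Z_e$, and let $R_e(J)$ be the completion of $Y_e(\boldsymbol\pi)$. Property (i) follows as in Section \ref{sec:k3}. W.h.p.\ $R_e(J)\subseteq R_e^\circ$ for all $e$ disjoint from $B$, and (ii) follows.

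\subsection{Proof of Lemma \ref{lem:twist}}

Assume first that $L\ge\ell$. We change the twists to the identity one group at a time. Fix a group $x$ of size $s\le2\ell$. Let $U$ be the union of the sets $\Pi(x^j,\pi^j)$ over the other groups, with arbitrary fixed twists. There are polynomially many groups, so it suffices to show that
\begin{equation}\label{eq:hybrid}
U\cup Z\cup\Pi(x,\pi)\quad\text{and}\quad U\cup Z\cup\Pi(x,\id)\quad\text{are at negligible distance.}
\end{equation}
We will prove this even when $U$ is revealed. Fix a twist $\pi$, possibly the identity, and write $\Pi(x)=\Pi(x,\pi)$.

\medskip\noindent\textbf{Step 1. The other groups cover many tuples.}
Let $T\subseteq\Omega$ have at most $2\ell$ elements in each constraint and none in exceptional constraints. We claim that
\begin{equation}\label{eq:cover}
\Prob[T\cap U=\emptyset]\le u^{|T|},\qquad\text{where }u=\ee^{-\lambda}+o(1)\text{ does not depend on }T.
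\end{equation}

Consider another group, of size $s_j$. For each non-exceptional edge of its lift, consider the event that this edge carries an element of $T$. The probabilities of these events sum to $\mu_j=s_j|T|/D\le4\ell^2m/D$. This is $o(1)$ because $k\alpha>1$.

Events of disjoint edges are independent. Each edge meets at most $k\ln^2n$ others. If two distinct non-exceptional edges meet, the second has a vertex outside the first. Given the labels on the first, the event of the second therefore has probability at most $2\ell/d$. By Bonferroni's inequality, the group meets $T$ with probability at least
\[
\mu_j\big(1-\mu_j-2k\ell\ln^2n/d\big)=(1-o(1))\,s_j|T|/D .
\]
The groups are independent and $\sum_js_j=L-s$, so \eqref{eq:cover} follows.

\medskip\noindent\textbf{Step 2. Truncation.}
Call $(x,U)$ \emph{good} if, for every $W\subseteq V\times[s]$, the edges inside $W$ carry at most $a|W|\ln n$ distinct elements of $\Omega\setminus U$. Otherwise call it \emph{bad}. We claim that
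\begin{equation}\label{eq:bad}
\Prob[(x,U)\text{ is bad}]\le\ee^{-n}.
\end{equation}

For $|W|\le\varepsilon n$ the condition always holds, by Proposition \ref{prop:lift}(a) and \eqref{eq:constants}. Fix $x$ and a set $W$ of size $w>\varepsilon n$. At most $w$ edges inside $W$ are exceptional, since the short cycles are disjoint. Let $T$ be the set of elements carried by the other edges inside $W$. Then $|T|\le(r+\varepsilon)w\ln n$. For $t>0$, applying \eqref{eq:cover} to the subsets of $T$ gives
\[
\E(1+t)^{|T\setminus U|}=\sum_{T'\subseteq T}t^{|T'|}\,\Prob[T'\cap U=\emptyset]\le\exp\{tu(r+\varepsilon)w\ln n\}.
\]
By \eqref{eq:constants} there is a constant $t>0$ with $t(r+\varepsilon)\ee^{-\lambda}<a\ln(1+t)$. Markov's inequality then yields
\[
\Prob\big[\,|T\setminus U|>aw\ln n-w\,\big]\le\ee^{-\Omega(w\ln n)}.
\]
There are at most $(2\ee\ell/\varepsilon)^w=\ee^{o(w\ln n)}$ sets of size $w$. Summing over $w>\varepsilon n$ proves \eqref{eq:bad}.

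\medskip\noindent\textbf{Step 3. Orthogonal expansion.}
Fix $U$. It remains to consider the random set $(Z\cup\Pi(x))\setminus U$. We take its density $f$ with respect to the distribution of $Z\setminus U$, and all norms refer to the latter distribution. For $S,Y\subseteq\Omega\setminus U$ let
\[
\chi_S(Y)=\prod_{\zeta\in S}\Big(\frac{1[\zeta\in Y]}{\rho}-1\Big).
\]
These functions are orthogonal. They satisfy $\|\chi_S\|_2^2=\kappa^{|S|}$ with $\kappa=1/\rho-1$, and $\|\chi_S\|_1\le2^{|S|}$. We have
\[
f(Y)=\E_x\prod_{\zeta\in\Pi(x)\setminus U}\frac{1[\zeta\in Y]}{\rho}=\sum_{S\subseteq\Omega\setminus U}\Prob_x[S\subseteq\Pi(x)]\,\chi_S(Y).
\]
Use the subscripts $\le$ and $>$ for the parts of such an expansion with $|S|\le w_0$ and $|S|>w_0$. By Proposition \ref{prop:lift}(b), $f_\le$ does not depend on the twist. So \eqref{eq:hybrid} follows once we show that $\E_U\|f_>\|_1$ is negligible.

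Write $f=f^{\mathrm{good}}+f^{\mathrm{bad}}$ by splitting the expectation over $x$ according to whether $(x,U)$ is good. Then
\[
\|f_>^{\mathrm{bad}}\|_1\le\|f^{\mathrm{bad}}\|_1+\|f^{\mathrm{bad}}_\le\|_1\le\Prob_x[\text{bad}]\,\big(1+(1+2|\Omega|)^{w_0}\big).
\]
By \eqref{eq:bad}, the expectation of this over $U$ is negligible.

For the good part, let $x'$ be an independent copy of $x$, and let $Q=(\Pi(x)\cap\Pi(x'))\setminus U$. Since $\sum_{S\subseteq Q}\kappa^{|S|}=\rho^{-|Q|}$,
\begin{equation}\label{eq:second}
\|f^{\mathrm{good}}_>\|_2^2=\sum_{|S|>w_0}\kappa^{|S|}\,\Prob_x[S\subseteq\Pi(x),\text{ good}]^2\le\E_{x,x'}\Big[1[(x,U)\text{ good}]\,1[|Q|>w_0]\,\rho^{-|Q|}\Big].
\end{equation}

\medskip\noindent\textbf{Step 4. The overlap of two labellings.}
Say that a vertex $(v,i)$ is \emph{hit} if $x_{v,i}\in\{x'_{v,1},\dots,x'_{v,s}\}$. Given $x'$, the vertices are hit independently, each with probability at most $2\ell/d$.

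Consider the edges of the lift that carry an element of $Q$ under $x$. All their vertices are hit. Let $W_1,\dots,W_t$ be the vertex sets of the connected components formed by these edges. They are disjoint, and each has at least $k$ vertices. Define $\varphi(w)=w$ for $w\le w_0$ and $\varphi(w)=aw\ln n$ for $w>w_0$. If $(x,U)$ is good, then Proposition \ref{prop:lift}(a) and the definition of goodness give
\[
|Q|\le\sum_i\varphi(|W_i|).
\]
In particular, $|Q|>w_0$ implies $\sum_i|W_i|>w_0$.

Now sum over all possible families $\{W_1,\dots,W_t\}$, keeping only the requirement that their vertices are hit. This bounds the right-hand side of \eqref{eq:second} by
\begin{equation}\label{eq:polymer}
n^{-\delta w_0}(\ee^{\Sigma}-1),\qquad\text{where}\quad\Sigma=\sum_{W}n^{\delta|W|}\rho^{-\varphi(|W|)}(2\ell/d)^{|W|}.
\end{equation}
Here $W$ ranges over the connected vertex sets of the lift with $|W|\ge k$.

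By (H1), each vertex of the lift has at most $k\ln^2n$ neighbours. So there are at most $2\ell n(\ee k\ln^2n)^w$ connected sets of size $w$. Therefore
\[
\Sigma\le\sum_{k\le w\le w_0}n^{1-(\alpha-\delta-o(1))w}+\sum_{w>w_0}n^{1-(\alpha-ab-\delta-o(1))w}=o(1),
\]
by the last two inequalities in \eqref{eq:constants} and $w_0\to\infty$. Thus $\|f_>^{\mathrm{good}}\|_1\le\|f_>^{\mathrm{good}}\|_2\le n^{-\delta w_0/2}$, which is negligible. This proves \eqref{eq:hybrid}.

\medskip
It remains to treat $L<\ell$. Then $\lambda=0$. Regard the $L$ assignments as one group with the identity twist, and put $U=\emptyset$. Since now $r+\varepsilon<a$, every $x$ is good by Proposition \ref{prop:lift}(a). Steps 3 and 4, with the condition $|Q|>w_0$ replaced by $Q\ne\emptyset$, give $\|f-1\|_2^2\le\ee^\Sigma-1=o(1)$. So $Y^*$ is at distance $o(1)$ from $Z$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}

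We attach a Poisson process to each tuple, in such a way that only tuples of $R$ have early points. We then draw all our random choices from these processes, and check that only early points are used. Put
\[
\ell_0=\lceil\ln^{10}n\rceil,\qquad\tau=\frac{\ln^2n}{\ell_0},\qquad\mu_0=-\ln(1-\rho),\qquad\mu=\ln(1/p)+\frac{4\eta}{p}.
\]

Generate $D$ independent Poisson processes of rate $1$ on $(0,\infty)$. Assign the $q'$ processes with the earliest first points to the tuples of $R$ by a uniformly random bijection. Assign the other processes to the other tuples in the same way. Since $R$ is uniform, the resulting processes $N_z$, $z\in[d]^k$, are independent Poisson processes, and they are independent of the labels.

A process has a point in $(0,\mu]$ with probability $1-p\ee^{-4\eta/p}\le1-p+4\eta$. Except with negligible probability, at most $q'$ processes have one. In that case
\begin{equation}\label{eq:early}
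\text{every $z$ for which $N_z$ has a point in $(0,\mu]$ belongs to $R$.}
\end{equation}

Each process has a \emph{pointer}, which only moves forward. For a group $x$ of size $s$, a \emph{cell} is a pair $(i,i')\in[s]^2$, with row $i$ and column $i'$. Its tuple has the value $x_{v(e),i'}$ at the pivot and the value $x_{u,i}$ at every other $u\in X_e$. Choosing $\pi_e$ amounts to choosing a perfect matching between rows and columns. The procedure is as follows.

\begin{enumerate}
\item \emph{Noise.} Move all pointers to $\mu_0$. Let $Z_e$ be the set of $z$ for which $N_z$ has a point in $(0,\mu_0]$.

\item \emph{Matching.} Treat the groups in turn. For a group of size $s$ do the following.
\begin{enumerate}
\item For $i=1,\dots,s-\ell_0$, let $C$ be the set of unmatched columns. Let $\nu_i(z)$ be the fraction of $i'\in C$ for which the cell $(i,i')$ has tuple $z$. Move the pointer of each $z$ at speed $\nu_i(z)$, until the first time $\xi_i$ at which some pointer reaches a new point. If this is the pointer of $z$, match $i$ to a uniformly random $i'\in C$ for which $(i,i')$ has tuple $z$.
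\item Now $\ell_0$ rows and $\ell_0$ columns remain. For each of their $\ell_0^2$ cells in turn, move the pointer of its tuple forward by $\tau$. Call the cell \emph{open} if the pointer passes a point. Permute the remaining columns at random, find a perfect matching of open cells by a fixed algorithm, and undo the permutation. If there is no such matching, use a uniformly random bijection.
\end{enumerate}

\item \emph{Completion.} The set $Y_e=Y_e(\boldsymbol\pi)$ is now determined. If $|Y_e|\le q$, form $R'$ by adding the $q-|Y_e|$ tuples outside $Y_e$ with the shortest distances from the pointer to the next point. Otherwise let $R'$ be a random $q$-element subset of $Y_e$.
\end{enumerate}

\medskip\noindent\textbf{Step 1. The distribution of the output.}
Condition on the labels. By memorylessness, after each move the parts of the processes beyond the pointers are independent Poisson processes, independent of the past. This is the soft local time construction of \cite{pt}.

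The set $Z_e$ is noise of density $1-\ee^{-\mu_0}=\rho$. In stage 2(a), the time $\xi_i$ is a minimum of independent exponential variables whose rates $\nu_i(z)$ sum to $1$. So $\xi_i$ is exponential with mean $1$, and independently of it the tuple $z$ is selected with probability $\nu_i(z)$. The selected column is therefore uniform in $C$.

In stage 2(b), the cells are open independently with probability $1-\ee^{-\tau}$. The distribution of the resulting bijection is invariant under permutations of the columns, so it is uniform. In stage 3, the distances are independent and identically distributed, so the added set is uniform.

This proves (a). It also shows that the permutations and the times $\xi_i$ are independent of the labels, and independent across groups.

\medskip\noindent\textbf{Step 2. The matchings exist.}
Suppose that stage 2(b) finds no perfect matching. By Hall's theorem, for some $i$ there are $i$ rows and $\ell_0-i+1$ columns with no open cell between them. Let $j=\min\{i,\ell_0-i+1\}$. There are at most $\ell_0^{2j}$ choices of these rows and columns, and each choice involves at least $j\ell_0/2$ cells. So the probability is at most
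\[
2\sum_{j\ge1}\big(\ell_0^2\,\ee^{-(\ln^2n)/2}\big)^j,
\]
which is negligible. Outside this event, every tuple of $Y_e$ has a point at or before its pointer.

\medskip\noindent\textbf{Step 3. The pointers do not go far.}
Fix $z$. Let $G_j$ be the distance by which group $j$ moves the pointer of $z$. Then
\[
G_j=\sum_i\xi_i\nu_i(z)+\tau\cdot\#\{\text{cells of stage 2(b) with tuple }z\}.
\]
By Step 1 the $G_j$ are independent. The tuple of each cell is uniform in $[d]^k$, and it is independent of the permutations and the times. So for a group of size $s$ we have $\E G_j=(s-\ell_0+\tau\ell_0^2)/D$. Hence
\[
\sum_j\E G_j\le\frac LD\Big(1+\frac{\ell_0\ln^2n}{\ell}\Big)\le\frac LD+\frac\eta2 .
\]

Except with negligible probability, all $\xi_i$ are at most $\ln^2n$, and no value occurs more than $\ln n$ times among the labels of one variable in one group. (For a given variable and group, the second condition fails with probability at most $d(2\ell/d)^{\ln n}$.) In that case at most $\ln^2n$ cells of a group have tuple $z$. Each of them contributes at most $\ln^2n/\ell_0$ to $G_j$, so $G_j\le\ln^{-6}n$.

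Apply Bernstein's inequality to the variables $\min\{G_j,\ln^{-6}n\}$, whose variances sum to $O(\ln^{-6}n)$. Their sum exceeds its mean by $\eta/2$ with probability at most $\exp\{-\Omega(\eta^2\ln^6n)\}=\ee^{-\Omega(\ln^2n)}$. Take a union bound over $z$. Except with negligible probability, at the end of stage 2 every pointer is at most
\[
\mu_0+\frac LD+\eta=-\ln(p+\eta)+\eta\le\ln(1/p)+\eta .
\]

By \eqref{eq:size}, stage 3 adds at most $2\eta D$ tuples, chosen from at least $D-q$ candidates. Each candidate has a point within distance $3\eta/p$ of its pointer, independently, with probability $(3-o(1))\eta/p$. Except with negligible probability, more than $2\eta D$ candidates have one. Thus every tuple of $R'$ has a point in $(0,\mu]$, and \eqref{eq:early} gives (b).

\medskip
The procedure performs polynomially many arithmetic operations and comparisons on exponential random variables. Computing with polynomially many bits changes its output only with negligible probability. \qed

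\section{Proofs of Theorems \ref{thm:hard}, \ref{thm:test} and \ref{thm:limit}}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:hard}}

Given $I\sim\RB(d^+,p^-)$, compute $J$ and the maps $\iota_v$, and run the given algorithm on $J$. By Theorem \ref{thm:main}(i) it finds a solution with probability at least $P-o(1)$. By (ii), w.h.p.\ the image of that solution solves $I$.

Given an instance of $\RB(n^{\alpha'},p')$, restrict each domain to its first $d^+$ values. Each restricted relation is uniform given its size. W.h.p.\ all of them have density above $1-p^-$. Taking random subsets of the right size gives $\RB(d^+,p^-)$ up to distance $o(1)$, and its solutions solve the original instance. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Assume (H1) and (H3). We first choose $\lceil\sqrt n\,\rceil$ pairs of constraints such that each pair shares exactly one variable, and different pairs involve disjoint sets of variables. This can be done greedily. At each step, by (H1), at least $m/2$ constraints avoid the variables used so far. Three of them contain a common variable, and by \eqref{eq:unicyclic} two of these three share no other variable.

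Let $(e,e')$ be such a pair, with common variable $v$. For $y\in[d]$, let $A_e(y)$ be the number of tuples of $R_e$ that give $v$ the value $y$, minus $q/d$. Put
\[
T=\sum_{y\in[d]}A_e(y)A_{e'}(y).
\]
In both models each single relation is a uniform $q$-element set. So $A_e(y)$ is a centred hypergeometric variable, with variance $(p(1-p)+o(1))d^{k-1}$ and fourth moment $O(d^{2k-2})$. By the Cauchy--Schwarz inequality, $\E T^2=O(D^2)$. In the unforced model $\E T=0$.

In the forced model, condition on the values of the hidden solutions at $v$. Then $A_e(y)$ and $A_{e'}(y)$ are independent and have the same conditional mean $M(y)$. Let $c_y$ be the number of hidden solutions with value $y$ at $v$. Given $R_e$ and $|P_e|\le q$, each $\sigma^i(X_e)$ is uniform in $R_e$. Hence
\[
\operatorname{Cov}(M(y),c_y)=\E[A_e(y)c_y]=\frac Lq\,\E A_e(y)^2+o(1)=(p+o(1))\frac Ld .
\]
Since $\operatorname{Var}c_y\le L/d$, we obtain $\E T=\sum_y\E M(y)^2\ge(p^2-o(1))L$.

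Given the scopes, the statistics $T$ of different pairs are independent in both models. Their average therefore has standard deviation $O(Dn^{-1/4})=o(L)$. By Chebyshev's inequality, comparing this average with $p^2L/2$ gives the required test. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

By convexity, $\lambda^{-1}\int_0^\lambda\gamma\ge\gamma(\lambda/2)$. This exceeds $\alpha/r$ when $\lambda>2\lambda_c$, which proves the remark in the statement.

Let $H$ denote entropy and $h$ the binary entropy function, both in nats. Encode the relations of $I$ and of $J$ as binary vectors $\mathbf R$ and $\mathbf R'$ of length $mD$. Then $H(\mathbf R)=(h(p)+o(1))mD$.

To describe $\mathbf R'$, we give the scopes, the hidden solutions, and for each $e$ the $D-q$ forbidden tuples among the $(\ee^{-\lambda}+o(1))D$ tuples outside $P_e$. The exceptions to this size estimate have negligible probability and contribute $o(1)$. So
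\begin{align*}
H(\mathbf R')&\le km\ln n+Ln\ln d+\big(\ee^{-\lambda}h(p\ee^\lambda)+o(1)\big)mD\\
&=\Big(\frac{\alpha\lambda}{r}+\ee^{-\lambda}h(p\ee^\lambda)+o(1)\Big)mD .
\end{align*}

Suppose that $\mathbf R$ and $\mathbf R'$ differ in $c_nmD$ positions in expectation. By subadditivity of entropy and concavity of $h$, we have $H(\mathbf R)\le H(\mathbf R')+h(c_n)mD$. The derivative of $-\ee^{-\lambda}h(p\ee^\lambda)$ is $\gamma(\lambda)$. Therefore
\[
h(c_n)\ge h(p)-\ee^{-\lambda}h(p\ee^\lambda)-\frac{\alpha\lambda}r-o(1)=\int_0^\lambda\gamma(t)\,dt-\frac{\alpha\lambda}r-o(1).
\]
The right-hand side is bounded below by a positive constant, and hence so is $c_n$. \qed

\section{Hiding many exact maximum independent sets in graphs}

A binary instance $J$ defines a graph $G(J)$ on the $N=nd$ vertices $(v,y)$, $v\in V$, $y\in[d]$. The $d$ vertices of each variable form a clique, and each forbidden pair of values is joined by an edge. An independent set has at most $n$ vertices, and the independent sets of size $n$ are exactly the solutions of $J$. This construction is proposed in \cite{zhou} as a way to hide independent sets that are exactly maximum. Theorem \ref{thm:hard} has the following immediate consequence.

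\begin{corollary}
Let $k=2$, $\alpha>1/2$, $r<r_c$ and $0<\lambda<\lambda_c$. Suppose that for some constants $p'<p$ and $\alpha'>\alpha$, every randomized polynomial-time algorithm solves $\RB(n^{\alpha'},p')$ with probability $o(1)$. Let $J\sim\RB_L(d,p)$ with $L=\lfloor\lambda d^2\rfloor$. Then w.h.p.\ the generator knows $L=\Theta(N^{2\alpha/(1+\alpha)})$ maximum independent sets of $G(J)$, while every randomized polynomial-time algorithm finds a maximum independent set of $G(J)$ with probability $o(1)$.
\end{corollary}

The exponent $2\alpha/(1+\alpha)$ tends to $2$ as $\alpha$ grows. The hidden sets consist of $Ln\log_2d=\Theta(md^2)$ random bits, which is the order of the length of the whole instance. If they are used as private keys in the manner of \cite{jp}, the keys together thus have length within a constant factor of the public instance.

\section{Conclusions}

For $\alpha>1/k$ and $r<r_c$, the number of independent random solutions that can be hidden in model RB without loss of hardness has order $d^k$. Hardness here is relative to unforced instances with tightness lower by $1/\ln n$ and, for $k=2$, a domain larger by a constant factor.

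Three questions remain. First, we have not found the exact constant for procedures that alter a vanishing fraction of the tuples. Our proof stops at $\lambda_c$ because it reveals all groups but one, and we do not know whether the entropy bound of Theorem \ref{thm:limit} can be reached. Second, Theorem \ref{thm:limit} does not say that instances beyond that bound are easy. Their hardness would need a different kind of argument. Third, our reduction goes in one direction. Does an algorithm for unforced instances also solve instances with $\Theta(d^k)$ hidden solutions, at nearly the same parameters?

\end{document}
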